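\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\tW}{\widetilde W}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tT}{\widetilde T}
\newcommand{\Pn}{\mathbb{P}_n}

\begin{document}

\title[Influence functions from model double robustness]{Influence functions from model double robustness: a short proof for interventions that depend on the observed treatment process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Survival under a stochastic treatment strategy is identified by the generalized g-formula. For a class of strategies that depend on the observed treatment process, Wen, Marcus and Young found the efficient influence function (EIF) of this formula and showed that its estimators are $J+1$ model multiply robust, where $J$ is the number of treatment times. We give a short proof of both statements. Robustness is the cancellation of neighbouring terms in an alternating sum. The EIF then follows from robustness: an estimating function that takes its weights from one law and its regressions from another is unbiased under both, so subtracting its two means gives the difference quotient of the g-formula exactly. No nuisance function is differentiated, no regression is perturbed, and there is no remainder to bound. Only generalized positivity is needed.

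\noindent\textbf{keywords}: Causal inference, Double robustness, Efficient influence function, G-formula, Stochastic treatment strategies
\end{abstract}

\maketitle

\section{Introduction}

Observational studies often ask what survival would have been had treatment followed a given strategy over time. Under suitable causal assumptions, the answer is the g-formula of Robins (1986) \cite{Robins1986}. When the strategy draws treatment from a known distribution, estimators built from the efficient influence function (EIF) of this formula are doubly robust \cite{Bang2005}. With $J$ treatment times, they are in fact consistent under any of $J+1$ combinations of correct models \cite{Molina2017,Rotnitzky2017}.

This protection can be lost when the strategy depends on the unknown distribution of the observed treatment, as in Kennedy (2019) \cite{Kennedy2019}. Wen, Marcus and Young (2023) \cite{Wen2023} described a class of such strategies for which it is kept. Their main result, Theorem 2, gives the EIF for the class and asserts $J+1$ model multiple robustness. They establish the two assertions separately, the EIF first. The theorem can now also be approached through general results on nested regressions, either by differentiating the regressions recursively \cite{Balkus2026} or by computing a second-order bias \cite{Chernozhukov2026} and showing it to be negligible.

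In this paper, we prove robustness first and deduce the EIF from it. Let $\Phi(W,Q)$ be the proposed EIF before centring, with weights $W$ and regressions $Q$. Take the weights $W^t$ of a perturbed law $P_t$, but keep the regressions $Q$ of the original law $P$. The resulting function has the right weights for $P_t$ and the right regressions for $P$. By double robustness, the g-formula $\psi^g$ therefore satisfies
\begin{equation}\label{eq:secant}
\psi^g(P_t)-\psi^g(P)=\int\Phi(W^t,Q)\,d(P_t-P),
\end{equation}
and it remains to divide by $t$ and let $t\to0$. The complete proof of the main theorem is in Appendices \ref{app:eif} and \ref{app:mr}. It uses iterated expectation, dominated convergence and the law of large numbers.

\section{Observed data structure}

We work in the setting of \cite{Wen2023}. The data are $n$ independent copies of
\[
O=(L_0,A_0,Y_1,\ldots,L_{J-1},A_{J-1},Y_J)\sim P,
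\]
where $L_j$ holds covariates, $A_j$ is treatment and $Y_j$ indicates survival to time $j$, with $Y_0=1$. As there, all variables are discrete. After failure, covariates and treatments take a fixed dummy value. Overbars denote histories, $H_j=(\bar L_j,\bar A_{j-1},\bar Y_j)$ is the past just before treatment $j$, and $H_J=O$. The \textsl{observed treatment process} is $f_j(a\mid H_j)=P(A_j=a\mid H_j)$. We write $E$ for expectation under $P$ and $\Pn$ for the sample average.

\section{Intervention treatment distribution}\label{sec:int}

A strategy $g$ in the class of \cite{Wen2023} treats survivors according to the probability distribution
\begin{equation}\label{eq:class}
q_j(a\mid H_j)=c_1h_1(H_j)I(a=a_j^*)+c_2h_2(H_j)f_j(a\mid H_j)+c_3h_3(H_j)p^*(a\mid H_j).
\end{equation}
The constants $c_i$, the levels $a_j^*$, the functions $h_i$ and the distribution $p^*$ are known. We merge the first and third terms and write
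\[
q_j(a\mid H_j)=b_j(a\mid H_j)+\lambda_j(H_j)f_j(a\mid H_j),
\]
with $b_j$ and $\lambda_j$ known. After failure we set $b_j=0$ and $\lambda_j=1$.

We take $\lambda_j$ and $\sum_a|b_j|$ to be bounded, with no condition on signs. This is automatic when \eqref{eq:class} is a probability distribution for every treatment process, as a model with no restrictions requires. Indeed, letting $f_j(a\mid H_j)$ tend to $0$ and to $1$ then shows that $b_j$ and $b_j+\lambda_j$ lie in $[0,1]$, so that $|\lambda_j|\le1$ and $\sum_a|b_j|=1-\lambda_j\le2$.

\section{The generalized g-formula and positivity}

Factor the mass function of $O$ in time order, and let $P^g$ be the law obtained on replacing each factor $f_j$ by $q_j$. The \textsl{generalized g-formula} is $\psi^g=\psi^g(P)=P^g(Y_J=1)$. Exchangeability and consistency give it its causal meaning \cite{Robins1986}, but play no part below. We assume the \textsl{generalized positivity} condition of \cite{Wen2023}: at every history that is possible under $P^g$,
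\begin{equation}\label{eq:pos}
q_j(a\mid H_j)>0\ \Longrightarrow\ f_j(a\mid H_j)>0.
\end{equation}
Define the weights
\[
W_0=1,\qquad W_{j+1}=W_j\,\frac{q_j(A_j\mid H_j)}{f_j(A_j\mid H_j)}.
\]
By \eqref{eq:pos}, a value of $H_j$ that is possible under $P^g$ is possible under $P$. Its two probabilities differ only in their treatment factors, so the first is $W_j$ times the second. Hence \eqref{eq:pos} holds wherever $W_j>0$, and
\begin{equation}\label{eq:ipw}
E(W_j)=1,\qquad E(W_JY_J)=\psi^g.
\end{equation}

\section{Model double robustness and the efficient influence function}

Let $\mathcal M$ be the set of laws for which \eqref{eq:class} is a probability distribution and \eqref{eq:pos} holds. A \textsl{submodel} through $P$ is a family of laws in $\mathcal M$ of the form $dP_t=(1+tS_t)\,dP$, where the $S_t$ are uniformly bounded and converge pointwise as $t\to0$. The limit $S$ is the score, and $E(S)=0$. We mark quantities computed under $P_t$ with an index $t$. By Bayes' rule,
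\begin{equation}\label{eq:bayes}
\frac{f_j^t(A_j\mid H_j)}{f_j(A_j\mid H_j)}=\frac{1+tE(S_t\mid H_j,A_j)}{1+tE(S_t\mid H_j)}\longrightarrow1\quad\text{uniformly}.
\end{equation}

As in \cite{Wen2023}, the model is nonparametric: every bounded $S$ of mean zero is a score.\footnote{Positivity is no obstacle. If \eqref{eq:class} is a distribution for every treatment process, then $q_j=b_j(1-f_j)+(b_j+\lambda_j)f_j$ with nonnegative coefficients. Condition \eqref{eq:pos} then depends on $P$ only through its support, so $(1+tS)\,dP$ is in $\mathcal M$ for small $t$.} This is the usual tangent set for such a model \cite[Section 25.3]{vdV1998}. The EIF is the function $U$, of mean zero and finite variance, such that along every submodel
\begin{equation}\label{eq:grad}
\frac{d}{dt}\psi^g(P_t)\Big|_{t=0}=E(US).
\end{equation}
At most one integrable $U$ of mean zero satisfies \eqref{eq:grad}, since the difference of two is orthogonal to all bounded functions. It is therefore enough to exhibit one. It is the EIF if its variance is finite, and otherwise no EIF exists.

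\subsection{Point treatment}

The argument is easiest to see for $O=(L,A,Y)$. The following statement contains Theorem 1 and Corollary 1.1 of \cite{Wen2023}. For this statement only, the model consists of the laws with $\pi(L)=P(A=a^*\mid L)>0$ under which the stated integrability holds.

\begin{theorem}[Wen, Marcus and Young]\label{thm:point}
Let $u_1,u_2$ be known functions of $O$, let $V=I(A=a^*)/\pi(L)$, and suppose that $u_1$ and $Vu_2$ are integrable. Put $m(L)=E(u_2\mid A=a^*,L)$. If $\psi^g=c_1E(u_1)+c_2E\{m(L)\}$, then
\[
U=c_1u_1+c_2\{V(u_2-m)+m\}-\psi^g
\]
has mean zero and satisfies \eqref{eq:grad}. Its mean remains zero when either $\pi$ or $m$ is replaced by a working function that leaves the terms integrable.
\end{theorem}

The proof is in Appendix \ref{app:point}. It obtains the first assertion from the second, by way of \eqref{eq:secant}.

\subsection{Time-varying treatments}

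Given functions $\tQ_j(H_j,a)$ for $j=0,\ldots,J-1$, abbreviate $\tQ_j=\tQ_j(H_j,A_j)$ and put
\begin{equation}\label{eq:T}
\tT_j=\sum_a b_j(a\mid H_j)\tQ_j(H_j,a)+\lambda_j(H_j)\tQ_j,\qquad \tT_J=Y_J.
\end{equation}
The map from $\tQ_j$ to $\tT_j$ is known: it does not involve $P$. Given also functions $\tW_{j+1}$ of $(H_j,A_j)$, with $\tW_0=1$, define
\[
\Phi(\tW,\tQ)=\tT_0+\sum_{j=0}^{J-1}\tW_{j+1}(\tT_{j+1}-\tQ_j).
\]
We call $(\tW,\tQ)$ \textsl{working values} if the sums in \eqref{eq:T} converge absolutely and the products $\tW_j\tT_j$ and $\tW_{j+1}\tQ_j$ are integrable. Integrable weights and bounded regressions always qualify.

The true regressions are defined backwards from $T_J=Y_J$. Set $Q_j=E(T_{j+1}\mid H_j,A_j)$, with any bounded values off the support of $(H_j,A_j)$, and obtain $T_j$ from $Q_j$ by \eqref{eq:T}. These functions are bounded and vanish after failure. Among survivors,
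\[
T_j=c_1h_1Q_j(H_j,a_j^*)+c_2h_2Q_j+c_3h_3\sum_ap^*(a\mid H_j)Q_j(H_j,a),
\]
as in \cite{Wen2023}. We can now state Theorem 2 of that paper.

\begin{theorem}[Wen, Marcus and Young]\label{thm:main}
Let the intervention treatment distribution have the form \eqref{eq:class}, and let $P\in\mathcal M$.
\begin{enumerate}
\item[(i)] The function
\[
U=\Phi(W,Q)-\psi^g=\sum_{j=1}^J(T_j-Q_{j-1})\prod_{s=0}^{j-1}\frac{q_s(A_s\mid H_s)}{f_s(A_s\mid H_s)}+T_0-\psi^g
\]
has mean zero and satisfies \eqref{eq:grad}. It is thus the EIF of $\psi^g$ whenever an EIF exists, that is, whenever $E(U^2)<\infty$.
\item[(ii)] Estimators based on $U$, as defined in Section \ref{sec:est}, are $J+1$ model multiply robust. They are consistent if, for some $k\in\{0,\ldots,J\}$, the models for $f_j$ are correct for all $j<k$ and the models for $Q_j$ are correct for all $j\ge k$.
\end{enumerate}
\end{theorem}

Both parts come from one lemma.

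\begin{lemma}\label{lem}
Let $P\in\mathcal M$ and $k\in\{0,\ldots,J\}$. If working values satisfy $\tW_j=W_j$ for $j\le k$ and $\tQ_j=Q_j$ for $j\ge k$, then $E\{\Phi(\tW,\tQ)\}=\psi^g$.
\end{lemma}

Appendix \ref{app:eif} proves the lemma and part (i), and Appendix \ref{app:mr} proves part (ii). Multiplied out, $\Phi$ is an alternating sum. A negative term cancels in mean with its left neighbour if the weights are correct, and with its right neighbour if the regressions are correct. Part (i) uses the case $k=0$ under $P$ and the case $k=J$ under $P_t$.

\begin{example}
The multiplicative shift of \cite{Wen2023} has a binary treatment and an indication $L_j^*\in\{0,1\}$. When $L_j^*=1$, it multiplies the probability of no treatment by $\delta\in[0,1]$. Here $b_j=(1-\delta)L_j^*I(a=1)$ and $\lambda_j=1-(1-\delta)L_j^*$, so Theorem \ref{thm:main} holds with
\[
T_j=(1-\delta)L_j^*Q_j(H_j,1)+\{1-(1-\delta)L_j^*\}Q_j.
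\]
\end{example}

Lemma \ref{lem} is not a new fact. For known $q_j$ it is the robustness found by Molina et al.\ (2017) \cite{Molina2017}, and both ways of pairing the terms of $\Phi$ are familiar from that literature \cite{Bang2005,Rotnitzky2017}. The closest general result is the mixed bias formula of Chernozhukov et al.\ \cite[Lemma 1]{Chernozhukov2026}, which extends a property studied by Rotnitzky et al.\ (2021) \cite{Rotnitzky2021}. In our notation it reads
\[
E\{\Phi(\tW,\tQ)\}-\psi^g=\sum_{j=0}^{J-1}E\big[(\tW_{j+1}-W_{j+1})\{(\tT_{j+1}-T_{j+1})-(\tQ_j-Q_j)\}\big].
\]
D\'iaz et al.\ (2023) \cite{Diaz2023} give a related expansion for modified treatment policies. The usual way to extract an EIF from such a formula is to insert $(W^t,Q^t)$ and prove that the right side is $o(t)$. That means following $Q_j^t$ through the backward recursion and bounding a product of two errors. By inserting $(W^t,Q)$ instead, we need neither step, nor the formula itself.

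Other derivations differentiate the nuisance functions. Kennedy (2019) \cite{Kennedy2019} adds to the EIF for known $q_j$ a term that contains the influence function of $q_j$. Balkus et al.\ (2026) \cite{Balkus2026} apply a product rule to each conditional mean in turn. After either calculation, robustness still needs its own proof.

The principle that an estimating function insensitive to its nuisance functions is an influence function is also well established; see Newey (1994) \cite{Newey1994} and, for doubly robust functionals, Robins et al.\ (2008) \cite[Section 3]{Robins2008}. Chen et al.\ (2026) \cite{Chen2026} prove a general version by a chain rule, assuming that the target and the nuisance functions are differentiable along a dense class of submodels. Identity \eqref{eq:secant} is an exact form of this principle. It needs only continuity of the weights, and differentiability of the target is part of its conclusion.

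\section{EIF-based estimators of $\psi^g$}\label{sec:est}

Take parametric working models $f_j(\alpha_j)$ and $Q_j(\theta_j)$ for survivors, with $Q_j(\theta_j)=0$ after failure, and collect all parameters in $\eta$. Substituting these models into \eqref{eq:class}, the weights and \eqref{eq:T} turns $\Phi$ into a function $\Phi_\eta$. Fit each $\alpha_j$ by maximum likelihood. Then, for $j=J-1,\ldots,0$, fit $\theta_j$ from a regression equation
\begin{equation}\label{eq:reg}
\Pn\big[v_j\{\hat T_{j+1}-Q_j(\theta_j)\}\big]=0,
\end{equation}
where $v_j$ is a vector function of $(H_j,A_j)$ that may depend on $\eta$. An \textsl{estimator based on $U$} solves the estimated EIF equation, so that
\[
\hat\psi^g=\Pn\Phi_{\hat\eta}+o_p(1).
\]
Consistency is understood under the usual regularity conditions for fitted models, which the statement in \cite{Wen2023} leaves implicit:
\begin{enumerate}
\item[(R1)] $\hat\eta$ converges in probability to some $\eta^*$, and each block of $\eta^*$ is the unique solution of the population version of its fitting problem.
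\item[(R2)] The models give working values at $\eta^*$. Also, $\Phi_\eta$ is continuous at $\eta^*$, and near $\eta^*$ it is dominated by an integrable function of $O$.
\end{enumerate}

This definition covers the weighted iterated conditional expectation estimator $\Pn\hat T_0$ of \cite{Wen2023}. There $v_j=Y_j\hat W_{j+1}\phi_j$ for a vector of regressors $\phi_j$. When $\phi_j$ includes an intercept, \eqref{eq:reg} gives $\Pn\{\hat W_{j+1}(\hat T_{j+1}-\hat Q_j)\}=0$ for every $j$, and so $\Pn\hat T_0=\Pn\Phi_{\hat\eta}$. The targeted maximum likelihood estimator (TMLE) solves the same scalar equations in a second backward pass, by fitting an extra intercept $\gamma_j$ on the logit scale. We then include the $\gamma_j$ in $\eta$.

\section{Discussion}

We have obtained the EIF and the multiple robustness in the theorem of Wen, Marcus and Young from a single cancellation. That cancellation uses the form \eqref{eq:class} only once, to supply a known transform $\tT_j$ of $\tQ_j$ whose mean given $H_j$ is $\sum_aq_j(a\mid H_j)\tQ_j(H_j,a)$. Such a transform also exists when $q_j(a\mid H_j)=\sum_{a'}K_j(a\mid a',H_j)f_j(a'\mid H_j)$ for a known Markov kernel $K_j$, as for modified treatment policies \cite{Diaz2023}. The same proof then applies with $\tT_j=\sum_aK_j(a\mid A_j,H_j)\tQ_j(H_j,a)$.

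The argument does not reach the odds shift of \cite{Kennedy2019}, because the conditional mean of a known function is affine in $f_j$ and the odds shift is not. Nor does it replace the second-order expansions used to obtain convergence rates under machine learning, a question outside Theorem \ref{thm:main}.

\appendix

\section{Proof of Theorem \ref{thm:point}}\label{app:point}

Put $\widetilde V=I(A=a^*)/\tilde\pi(L)$ and $F(\tilde\pi,\tilde m)=c_1u_1+c_2\{\widetilde V(u_2-\tilde m)+\tilde m\}$. If $\tilde m=m$, then $\widetilde V(u_2-m)$ has mean zero given $(A,L)$. If $\tilde\pi=\pi$, then $E(V\mid L)=1$, so the terms in $\tilde m$ cancel in mean and leave $E(Vu_2)=E(m)$. In both cases $E(F)=\psi^g$.

Now let $F_t=F(\pi^t,m)$. We have $E(V|m|)=E|m|\le E(V|u_2|)<\infty$, and $\pi^t/\pi\to1$ uniformly by \eqref{eq:bayes}. So for small $t$ the terms of $F_t$ are integrable under $P$ and $P_t$, and $F_t\to F(\pi,m)$ in $L^1(P)$. Applying the first case under $P$ and the second under $P_t$ gives
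\[
\frac{\psi^g(P_t)-\psi^g(P)}{t}=\frac{E_t(F_t)-E(F_t)}{t}=E(F_tS_t)\longrightarrow E\{F(\pi,m)S\}=E(US).
\]
This is \eqref{eq:grad}. \qed

\section{Proofs of Lemma \ref{lem} and Theorem \ref{thm:main}(i)}\label{app:eif}

\begin{proof}[Proof of Lemma \ref{lem}]
With $\mu_j=E(\tW_j\tT_j)$ and $\nu_j=E(\tW_{j+1}\tQ_j)$,
\[
E\{\Phi(\tW,\tQ)\}=\mu_0-\nu_0+\mu_1-\nu_1+\cdots-\nu_{J-1}+\mu_J.
\]
For $j<k$ we have $\nu_j=\mu_j$. Indeed, both weights are correct, and
\[
E(W_{j+1}\tQ_j\mid H_j)=W_j\sum_aq_j(a\mid H_j)\tQ_j(H_j,a)=E(W_j\tT_j\mid H_j),
\]
the first equality by \eqref{eq:pos} and the second by \eqref{eq:T}. For $j\ge k$ we have $\nu_j=\mu_{j+1}$, because $\tQ_j=E(\tT_{j+1}\mid H_j,A_j)$ and $\tW_{j+1}$ is a function of $(H_j,A_j)$. The sum therefore collapses to $\mu_k=E(W_kT_k)$.

The true values $(W,Q)$ meet the hypothesis for every $k$ at once, so $E(W_kT_k)=E\{\Phi(W,Q)\}$ does not depend on $k$. At $k=J$ it equals $\psi^g$, by \eqref{eq:ipw}.
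\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The lemma gives $E(U)=0$. Fix a submodel and put $\Phi_t=\Phi(W^t,Q)$, where $Q$ remains the sequence of regressions under $P$.

We first check continuity. The weights $W_j^t$ are nonnegative and tend to $W_j$ pointwise, by \eqref{eq:bayes}. Their means under $P$ tend to $1=E(W_j)$, because $E\{(1+tS_t)W_j^t\}=1$ by \eqref{eq:ipw} under $P_t$. Hence, by dominated convergence as in Scheff\'e's lemma,
\[
E|W_j^t-W_j|=E(W_j^t-W_j)+2E\{(W_j-W_j^t)^+\}\longrightarrow0.
\]
Since the $Q_j$ and $T_j$ are bounded, $\Phi_t\to\Phi(W,Q)$ in $L^1(P)$, and for small $t$ the pair $(W^t,Q)$ gives working values under both $P$ and $P_t$.

The lemma under $P_t$ with $k=J$ gives $E_t(\Phi_t)=\psi^g(P_t)$. The lemma under $P$ with $k=0$ gives $E(\Phi_t)=\psi^g(P)$. Subtracting,
\[
\frac{\psi^g(P_t)-\psi^g(P)}{t}=E(\Phi_tS_t)\longrightarrow E\{\Phi(W,Q)S\}=E(US).\qedhere
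\]
\end{proof}

\noindent\textsl{Remark.} The proof allows unbounded weights. One may instead allow any path in $\mathcal M$ that is differentiable in quadratic mean, if the weights are uniformly bounded along it (set them to zero where undefined). The mass functions then satisfy $(p_t-p)/t\to Sp$ in $\ell^1$, as one sees by factoring $p_t-p=(\sqrt{p_t}-\sqrt p)(\sqrt{p_t}+\sqrt p)$. The $\Phi_t$ are uniformly bounded and converge on the support of $P$, so \eqref{eq:secant} again gives \eqref{eq:grad}.

\section{Proof of Theorem \ref{thm:main}(ii)}\label{app:mr}

Let $(\tW,\tQ)$ be the working values at $\eta^*$. For $j<k$, the true $f_j$ lies in its model and maximizes the expected log likelihood. So (R1) gives $\tW_j=W_j$ for $j\le k$.

Next let $j\ge k$ and suppose that $\tT_{j+1}=T_{j+1}$, as is the case for $j=J-1$. The true $Q_j$ lies in its model, and it solves the population version of \eqref{eq:reg} whatever $v_j$ is. So (R1) gives $\tQ_j=Q_j$, and hence $\tT_j=T_j$. By downward induction, $\tQ_j=Q_j$ for all $j\ge k$. For the second pass of the TMLE, the same induction shows that $\gamma_j$ has limit zero for $j\ge k$. Lemma \ref{lem} now gives $E(\Phi_{\eta^*})=\psi^g$.

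Finally, let $D_\epsilon=\sup_{\|\eta-\eta^*\|\le\epsilon}|\Phi_\eta-\Phi_{\eta^*}|$. With probability tending to one,
\[
|\Pn\Phi_{\hat\eta}-\psi^g|\le|\Pn\Phi_{\eta^*}-\psi^g|+\Pn D_\epsilon.
\]
The right side tends to $E(D_\epsilon)$ by the law of large numbers, and $E(D_\epsilon)\to0$ as $\epsilon\to0$ by (R2) and dominated convergence. Thus $\hat\psi^g\to\psi^g$ in probability. The bound does not depend on which observations produced $\hat\eta$, so it also applies fold by fold under cross-fitting with a fixed number of folds. \qed

\begin{thebibliography}{99}

\bibitem{Robins1986} Robins JM. A new approach to causal inference in mortality studies with a sustained exposure period: application to control of the healthy worker survivor effect. \textit{Mathematical Modelling} 1986; 7: 1393--1512.

\bibitem{Bang2005} Bang H and Robins JM. Doubly robust estimation in missing data and causal inference models. \textit{Biometrics} 2005; 61: 962--973.

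\bibitem{Molina2017} Molina J, Rotnitzky A, Sued M and Robins JM. Multiple robustness in factorized likelihood models. \textit{Biometrika} 2017; 104: 561--581.

\bibitem{Rotnitzky2017} Rotnitzky A, Robins JM and Babino L. On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582, 2017.

\bibitem{Kennedy2019} Kennedy EH. Nonparametric causal effects based on incremental propensity score interventions. \textit{Journal of the American Statistical Association} 2019; 114: 645--656.

\bibitem{Wen2023} Wen L, Marcus JL and Young JG. Intervention treatment distributions that depend on the observed treatment process and model double robustness in causal survival analysis. \textit{Statistical Methods in Medical Research} 2023; 32: 509--523. Statements and numbering refer to the main text of arXiv:2112.00807; the Web Appendices were not consulted.

\bibitem{Balkus2026} Balkus SV, Testa C and Hejazi NS. A Riesz representer perspective on targeted learning. arXiv:2604.21721, 2026.

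\bibitem{Chernozhukov2026} Chernozhukov V, Newey WK, Singh R and Syrgkanis V. Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, 2022; version of July 2026.

\bibitem{vdV1998} van der Vaart AW. \textit{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Rotnitzky2021} Rotnitzky A, Smucler E and Robins JM. Characterization of parameters with a mixed bias property. \textit{Biometrika} 2021; 108: 231--238.

\bibitem{Diaz2023} D\'iaz I, Williams N, Hoffman KL and Schenck EJ. Nonparametric causal effects based on longitudinal modified treatment policies. \textit{Journal of the American Statistical Association} 2023; 118: 846--857.

\bibitem{Newey1994} Newey WK. The asymptotic variance of semiparametric estimators. \textit{Econometrica} 1994; 62: 1349--1382.

\bibitem{Robins2008} Robins JM, Li L, Tchetgen E and van der Vaart AW. Higher order influence functions and minimax estimation of nonlinear functionals. \textit{IMS Collections} 2008; 2: 335--421.

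\bibitem{Chen2026} Chen Y, Kennedy EH and Balakrishnan S. On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817, 2026.

\end{thebibliography}

\end{document}
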